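# LOGARITHMIC CONVERGENCE OF A MINIMUM DISTANCE ESTIMATOR WITH NORMAL WEIGHT IN COMPONENTS OF VARIANCE MODELS

Claude

*Autonomous unpublished manuscript*

When each of $n$ random group effects is observed with error a fixed number of times, at least twice, the distributions of effect and error can be estimated by fitting histograms to an empirical characteristic function. Hall and Yao proved that the fit remains consistent when the bin width shrinks to zero, so that no smoothing parameter is needed. How accurate is it? We consider the case where the criterion has a normal weight function, the fitted distributions are confined to the range of the data, and the true densities are bounded and compactly supported. For every such pair of densities, the estimated error distribution has a number of atoms of exact order $\log n/\log\log n$, and its uniform error is of exact order $\log\log n/\log n$. The same upper bound on the error holds for the effect distribution. It is attained for some pairs, and for all pairs if the error distribution is known. Under polynomial lower bounds on the characteristic functions and the densities, no choice of bin width makes either estimator converge faster than a power of $\log n$, whereas a weight with polynomial tails gives polynomial rates. A weaker lower bound for the error distribution covers data with exponential tails.

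*AMS subject classifications.* Primary 62G05; secondary 62G20, 62J10.

*Key words and phrases.* Characteristic function, deconvolution, entire function, lower bound, minimum distance, random effects, self-regularization.

## 1. Introduction

In the one-way components of variance model each observation contains a random group effect, with distribution $F$, and an independent error, with distribution $G$. Hall and Yao (2003) showed that two replications per group suffice for estimating both distributions nonparametrically, and gave two methods. The first inverts explicit estimators of the characteristic functions. It requires a frequency cutoff, and converges at a polynomial rate when those functions decay polynomially. The second fits two histograms by minimizing a weighted $L_2$ distance between characteristic functions.

The second method did better in their simulations. They also argued that, for distribution estimation, its bin width may be allowed to shrink to zero. Their Theorem 4.4 states that the resulting estimators $\widetilde F$ and $\widetilde G$ are consistent, and that the fitted characteristic function is root-$n$ consistent in the weighted norm. It gives no rate for the distributions themselves.

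Our purpose is to find how far that theorem can be strengthened when the weight is a normal density. This weight is permitted by the theorem, is a customary one in characteristic function methods, and is used by Hall and Yao in a companion criterion. Following their recommendation, we confine the fitted distributions to the range of the data.

Put $\lambda=\log n/\log\log n$, where $n$ is the number of groups. We shall show that, for every pair of bounded and compactly supported densities, $\widetilde G$ has of order $\lambda$ atoms and $\sup|\widetilde G-G|$ is of exact order $1/\lambda$. Smoothness of the densities has no effect on this order. The bound $1/\lambda$ also holds for $\widetilde F$, and is attained for some pairs. When $G$ is known it is attained for all pairs.

The loss is caused by the weight. For a class of smooth, compactly supported distributions, both estimators have at best polylogarithmic rates however the bin width is chosen. For the same distributions the unsmoothed estimators converge polynomially once the weight is given polynomial tails.

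Rates for explicit estimators have been studied extensively; see Li and Vuong (1998), Delaigle, Hall and Meister (2008), Comte and Kappus (2015), Kurisu and Otsu (2022) and Chen and Zhang (2025). For the minimum distance estimator, and the related one of Neumann (2007), we know of no earlier rate for the distributions and no lower bound. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtained minimax rates that are powers of $1/\lambda$ for compactly supported effects, over classes in which the characteristic function of the error may vanish. Our upper bound, like theirs, rests on a truncated Taylor expansion. Our lower bounds differ in that they hold at fixed distributions, including those for which polynomial rates are available.

The work closest in method is that of Polyanskiy and Wu (2020); see also Han, Shen and Wu (2026). By counting zeros associated with the gradient function of Lindsay (1983), they showed that the nonparametric maximum likelihood estimator of a sub-Gaussian mixing distribution in a normal mixture has $O(\log n)$ atoms. We borrow the idea of counting zeros. In their problem analyticity comes from the normal errors, which make logarithmic minimax rates unavoidable [Carroll and Hall (1988), Fan (1991)]. Moreover, their gradient function is a positive mixture, and so is readily bounded below. Ours is a transform of a signed residual that the estimator is designed to make small. The main task is to prove that it cannot be too small.

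## 2. Methodology

**2.1. *Model and criterion.*** We observe

$$X_{jp}=\mu+\xi_j+\varepsilon_{jp},\qquad 1\le j\le n,\quad 1\le p\le r, \tag{2.1}$$

where $r\ge2$ is fixed and the $\xi_j$ and $\varepsilon_{jp}$ are independent. Their distributions $F$ and $G$ have zero means, finite variances, densities $f$ and $g$, and characteristic functions $\phi$ and $\psi$. Let $Y_{jp}$ be $X_{jp}$ minus the grand mean. For $s=(s_1,s_2)$ put

$$\chi(s)=\phi(s_1+s_2)\psi(s_1)\psi(s_2),\qquad 
\widehat\chi(s)=\frac1{nr(r-1)}\sum_{j=1}^n\sum_{p\ne q}e^{i(s_1Y_{jp}+s_2Y_{jq})}. \tag{2.2}$$

The weight $w$ is an even, positive and continuous probability density. Writing $\bar u=1-u$, define

$$\|k\|^2=\int w(t)\,dt\int_0^1|k(tu,t\bar u)|^2\,du. \tag{2.3}$$

Let $\mathcal H$ be the corresponding space of complex functions on $\{s_1s_2\ge0\}$. We regard it as a real Hilbert space, with $\langle\cdot,\cdot\rangle$ the real part of the usual inner product. For normal $w$, the squared distance between two characteristic functions is an average of squared maximum mean discrepancies with Gaussian kernel [Sriperumbudur et al. (2010)].

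**2.2. *The estimator.*** For a candidate pair $(F_1,G_1)$ define $\chi_1$ as at (2.2). Fix $C_0>1$, and call the pair *feasible* if:

(a) both distributions are histograms on the bins $(jh,(j+1)h)$;

(b) both have zero mean;

(c) their variances sum to at most $C_0(nr)^{-1}\sum_j\sum_pY_{jp}^2$;

(d) both are supported in $I=[\min Y_{jp},\max Y_{jp}]$.

When $h=0$ we drop (a), and so obtain the version without a smoothing parameter. Conditions (a)–(c) are those at (2.13) of Hall and Yao (2003), and (d) is suggested in their Section 2.4.

The estimator $(\widetilde F,\widetilde G)$ is any measurable choice of a feasible pair minimizing $\|\chi_1-\widehat\chi\|$. By compactness a minimizer exists whenever a feasible pair does. A tilde will indicate a quantity computed from it.

By a *cell* we mean a point of support if $h=0$, and a bin of positive mass if $h>0$. Let $K_F$ and $K_G$ be the numbers of cells of $\widetilde F$ and $\widetilde G$.

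**2.3. *Gradient functions.*** Put $\Delta=\tilde\chi-\widehat\chi$, and for scalar $s$ and $t$ define

$$\begin{aligned}
B(t)&=n^{1/2}\int_0^1\tilde\psi(-tu)\tilde\psi(-t\bar u)\Delta(tu,t\bar u)\,du,\\
H(s,t)&=n^{1/2}\tilde\phi(-t)\tilde\psi(s-t)\Delta(s,t-s).
\end{aligned} \tag{2.4}$$

Up to positive factors, the gradients of the squared criterion with respect to the two distributions are the real functions

$$D_F(x)=\int w(t)e^{-itx}B(t)\,dt,\qquad 
D_G(x)=\int w(t)\,dt\int_0^1e^{-itux}H(tu,t)\,du. \tag{2.5}$$

These explain the slow convergence, as follows. Each cell of $\widetilde G$, apart from three, forces a zero of the entire function $D_G'''$. If there are many zeros, that function must be small on a long interval. Its two tails, however, determine $H(s,0)=n^{1/2}\tilde\psi(s)\Delta(s,-s)$. An estimator with many cells must therefore reproduce $\widehat\chi(s,-s)$, the empirical characteristic function of within-group differences, to within $o(n^{-1/2})$.

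The criterion involves only the region $s_1s_2\ge0$. We shall see that the estimator is asymptotically linear in the restriction of $\widehat\chi$ to that region, and that its influence function differs from that of $\widehat\chi(s,-s)$. Hence there cannot be many cells. Section 4 makes this argument precise.

## 3. Theoretical properties

An event holds *with high probability* if its probability tends to 1 as $n\to\infty$. The letters $c$ and $C$ denote positive constants, not the same at each appearance. They may depend on $F$, $G$, $w$, $r$ and $C_0$, but not on $n$ or $h$.

**3.1. *Exact rates.*** Our main assumption is that

$$f\text{ and }g\text{ are bounded and compactly supported, and }w\text{ is the standard normal density.} \tag{3.1}$$

Other normal weights reduce to this one by a change of scale.

**THEOREM 3.1.** *Assume* (3.1) *and $0\le h\le n^{-1}$. Then with high probability*

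$$c\lambda\le K_G\le C\lambda,\qquad \frac c\lambda\le\sup|\widetilde G-G|\le\frac C\lambda,\qquad \sup|\widetilde F-F|\le\frac C\lambda .$$

No condition is placed on the zeros or the decay of $\phi$ and $\psi$.

Next we give lower bounds for $\widetilde F$. One uses the first part of the following condition: for some $\alpha,\beta\ge1$ and all real $t$,

$$|\phi(t)|\ge c(1+|t|)^{-\alpha},\qquad |\psi(t)|\ge c(1+|t|)^{-\beta}. \tag{3.2}$$

The other involves the entire function

$$N(t)=\int_0^1\psi(tu)\psi(-tu)\psi(t\bar u)\psi(-t\bar u)\,du. \tag{3.3}$$

This is the characteristic function of $u(\varepsilon_1-\varepsilon_2)+\bar u(\varepsilon_3-\varepsilon_4)$, where $u$ is uniform on $(0,1)$, each $\varepsilon_j$ has distribution $G$, and all five variables are independent. That variable is bounded and nondegenerate, so Hadamard's factorization theorem shows that $N$ has a complex zero.

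**THEOREM 3.2.** *Assume* (3.1) *and $0\le h\le n^{-1}$.*

(a) *If the first inequality in* (3.2) *holds, then with high probability $\sup|\widetilde F-F|\ge c\lambda^{-\alpha-1}$.*

(b) *Suppose either that $\phi$ and $N$ have a common complex zero, or that $G$ is known and the criterion is minimized over $F_1$ with $G_1=G$. Then with high probability*

$$c\lambda\le K_F\le C\lambda,\qquad c/\lambda\le\sup|\widetilde F-F|\le C/\lambda .$$

For any $G$ satisfying (3.1) we may take $\phi=N$ in part (b). Thus, whatever that error distribution, the bound for $\widetilde F$ in Theorem 3.1 cannot be improved for all $F$. We have not determined the exact order for $\widetilde F$ at every pair when $G$ is unknown.

**3.2. *Other bin widths.*** One might hope to recover a polynomial rate by keeping $h$ away from zero. To show that this fails, we assume that for some $d\ge0$,

$$\begin{gathered}\text{the support of each of }f\text{ and }g\text{ is an interval, on which the density is}\\ \text{at least }c\text{ times the }d\text{th power of the distance to the nearer endpoint.}\end{gathered} \tag{3.4}$$

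**THEOREM 3.3.** *Assume* (3.1), (3.2) *and* (3.4). *There is a constant $C$ with the following property. However $h\ge0$ is chosen, using the data and the true distributions and subject only to the existence of a feasible pair, with high probability*

$$\min\{\sup|\widetilde F-F|,\ \sup|\widetilde G-G|\}\ge(\log n)^{-C}.$$

For an example, let $\xi$ and $\varepsilon$ be centered sums of $\alpha\ge2$ and $\beta\ge2$ independent variables with density $2(1-x)$ on $(0,1)$. Each summand has characteristic function $2(1+it-e^{it})/t^2$, which has no real zero and is of exact order $|t|^{-1}$ at infinity. The densities satisfy the conditions of Theorem 3.3. They also satisfy those under which Theorem 4.3 of Hall and Yao (2003) gives polynomial rates for the explicit method. For such distributions, and a normal weight, the explicit method is therefore eventually the better one.

**3.3. *Other tails and weights.*** The normal, exponential and gamma distributions considered by Hall and Yao have unbounded support. For these, with $g$ bounded, we have a weaker conclusion. It holds for a larger class of weights.

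**THEOREM 3.4.** *Assume that $Ee^{c|\xi|}+Ee^{c|\varepsilon|}<\infty$, that $g$ is bounded and that $0\le h\le n^{-1}$. Suppose $w$ extends analytically to a strip about the real axis, on which $|w(z)|\le C\exp(-c|z|^\kappa)$ for some $\kappa>1$. Put $\kappa'=\kappa/(\kappa-1)$. Then*

$$\liminf_{n\to\infty}P\bigl\{K_G\le C(\log n)^{\kappa'}\ \text{ and }\ \sup|\widetilde G-G|\ge c(\log n)^{-\kappa'}\bigr\}>0 .$$

A heavy-tailed weight removes the logarithmic barrier.

**THEOREM 3.5.** *Assume that $f$ and $g$ are bounded and compactly supported, that* (3.2) *holds and that $0\le h\le n^{-1}$. Suppose $\int t^2w(t)\,dt<\infty$ and $w(t)\ge c(1+|t|)^{-\kappa}$. Then, with $\gamma=\alpha+2\beta$,*

$$\sup|\widetilde F-F|+\sup|\widetilde G-G|=O_p\bigl(n^{-1/(8\gamma+\kappa+17)}\bigr).$$

We have not tried to optimize this exponent.

All our results are asymptotic and concern exact minimizers, so they do not conflict with Hall and Yao's simulations, which used ten bins and $n=1000$. We do not treat the estimator obtained by omitting constraint (d).

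## 4. Technical details

**4.1. *Preliminaries.*** Put $\eta=\tilde\chi-\chi$, $\delta_F=\tilde\phi-\phi$, $\delta_G=\tilde\psi-\psi$ and $Z_n=n^{1/2}(\widehat\chi-\chi)$. For $s\in\mathbb C^2$ let $|s|=|s_1|+|s_2|$.

Let $U_{jp}=\xi_j+\varepsilon_{jp}$ have grand mean $\bar U$, and put $U_j=(U_{j1},\ldots,U_{jr})$. Let $\widehat\chi_0$ be the version of $\widehat\chi$ computed from the $U_{jp}$. Then $\widehat\chi_0$ is unbiased for $\chi$ and $\widehat\chi(s)=e^{-i(s_1+s_2)\bar U}\widehat\chi_0(s)$. It follows that $\|Z_n\|=O_p(1)$.

Suppose that with high probability some feasible pair satisfies $\|\chi_1-\chi\|\le n^{-1/2}$. Then with high probability

$$\|\Delta\|\le n^{-1/2}(\|Z_n\|+1),\qquad \|\eta\|\le2n^{-1/2}(\|Z_n\|+1). \tag{4.1}$$

Such a pair exists when the supports are compact and $h\le n^{-1}$. Indeed, $\xi$ and $\varepsilon$ each take both signs, so with high probability $I$ contains a fixed neighborhood of both supports. Also, with high probability $(F,G)$ satisfies (c) with a fixed margin. If $h=0$, use $(F,G)$. If $h>0$, round each variable at random to one of the two nearest bin centers, preserving its mean, and add an independent uniform variable on $(-h/2,h/2)$. This moves it by at most $2h$.

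When the supports are compact we fix $L\ge1$ such that $|\xi|$, $|\varepsilon|$ and all $|Y_{jp}|$ are at most $L$. Then $\chi$, $\tilde\chi$ and $\widehat\chi$ are characteristic functions of distributions on $[-2L,2L]^2$.

We use two elementary facts repeatedly. First, if $K_G$ is finite then some cell has mass at least $1/K_G$. Hence

$$2\sup|\widetilde G-G|\ge K_G^{-1}-h\sup g, \tag{4.2}$$

and similarly for $F$. Second, if an entire function $D$ has at least $l$ zeros in $|x|\le R$, then

$$\max_{|x|\le2R}|D(x)|\le3^{-l}\max_{|x|\le10R}|D(x)|. \tag{4.3}$$

To see this, divide by the corresponding linear factors and apply the maximum principle.

Lemmas 4.1 and 4.2 hold for any weight as in Theorem 3.4.

**LEMMA 4.1.** *The functions $D_F'''$ and $D_G'''$ have at least $K_F-3$ and $K_G-3$ distinct zeros in $I$, respectively.*

PROOF. Let $h=0$. Choose a quadratic $Q$ such that $D^*=D_G-Q$ is orthogonal to $1$, $x$ and $x^2$ in $L_2(\widetilde G)$. Replacing $d\widetilde G$ by $(1+yD^*)\,d\widetilde G$ preserves feasibility for small $y$ of either sign. Since $\Delta$ is symmetric in its arguments, the derivative of the squared criterion at $y=0$ is

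$$4n^{-1/2}\int D_GD^*\,d\widetilde G=4n^{-1/2}\int (D^*)^2\,d\widetilde G .$$

This must vanish, so $D_G-Q$ is zero on the support of $\widetilde G$.

If $h>0$, let $D^*$ be the binwise average of $D_G-Q$, with $Q$ chosen to give the same orthogonality. The argument shows that $D_G-Q$ has zero average on each cell, and hence a zero in its interior. In both cases three applications of Rolle's theorem give the result. The proof for $D_F$ is the same. □

By constraints (b) and (c) there is an $s_0>0$ such that, with high probability, $|\chi|\ge\frac12$ and $|\tilde\chi|\ge\frac12$ on $[-s_0,s_0]^2$. Choose a smooth function $\theta$, with compact support in $(0,s_0)$ and integral 1. Put

$$\Lambda(k)=\int\theta''(s)\frac{k(s,-s)}{\chi(s,-s)}\,ds,\qquad \Theta(s_1,s_2)=\partial_1(\partial_1-\partial_2)\{\theta(s_1)\theta(s_2)\}.$$

As in Kotlarski's (1967) identification argument, the factors of $\chi$ can be separated after taking logarithms. Specifically, $\partial_1(\partial_1-\partial_2)\log|\chi|=(\log|\psi|)''(s_1)$, while $\chi(s,-s)=|\psi(s)|^2$. The same is true of $\tilde\chi$, so integration by parts gives

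$$\int\theta''(s)\log\frac{\tilde\chi(s,-s)}{\chi(s,-s)}\,ds=2\iint\Theta\,\log\Bigl|\frac{\tilde\chi}{\chi}\Bigr|\,ds_1\,ds_2 . \tag{4.4}$$

The measure defining $\mathcal H$ has density $w(s_1+s_2)/|s_1+s_2|$, which is bounded below on the support of $\Theta$.

**LEMMA 4.2.** *The pair $(\Lambda(Z_n),Z_n)$ converges in distribution in $\mathbb R\times\mathcal H$ to a centered Gaussian pair $(\Gamma,Z)$. For every $k\in\mathcal H$, the variance of $\Gamma-\langle Z,k\rangle$ is positive.*

PROOF. For $x\in\mathbb R^r$ with average $\bar x$, and with $t=s_1+s_2$, put

$$\zeta(s;x)=\frac1{r(r-1)}\sum_{p\ne q}e^{i(s_1x_p+s_2x_q)}-\chi(s)(1+it\bar x).$$

Then $Z_n-n^{-1/2}\sum_j\zeta(\cdot\,;U_j)$ equals

$$n^{1/2}\bigl\{(e^{-it\bar U}-1)(\widehat\chi_0-\chi)+(e^{-it\bar U}-1+it\bar U)\chi\bigr\}.$$

This has norm $O_p(n^{-1/2})$ and vanishes when $t=0$. The central limit theorem in Hilbert space gives the convergence.

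The variance in question is that of $\Omega(U_1)$, where $\Omega(x)=\Lambda(\zeta)-\langle\zeta,k\rangle$. For some constants $a_0$ and $a_1$,

$$\Omega(x)=\frac1{r(r-1)}\sum_{p\ne q}\{\varrho(x_p-x_q)-\sigma(x_p,x_q)\}+a_0+a_1\bar x .$$

Here $\varrho(y)=\int\theta''(s)|\psi(s)|^{-2}\cos(sy)\,ds$ and $\sigma(x_1,x_2)=\langle e^{i(s_1x_1+s_2x_2)},k\rangle$. Both are real parts of Fourier transforms of absolutely continuous measures with exponential moments. They are therefore real analytic, and they vanish at infinity.

Suppose the variance is zero. Since $\Omega(U_1)$ has zero mean and $U_1$ has a density, $\Omega$ vanishes identically. Add $y$ to every coordinate of $x$ and let $y\to\infty$. This shows that $a_1=0$ and that $\sum_{p\ne q}\varrho(x_p-x_q)$ is constant. Taking $x=(y,0,\ldots,0)$, we find that $\varrho$ is constant, and hence zero. Thus $\theta''=0$, a contradiction. □

The next lemma is deterministic. In it $B$ and $H$ are arbitrary entire functions, and $D_F$ and $D_G$ are defined from them by (2.5).

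**LEMMA 4.3.** *Let $w$ be standard normal. There is an absolute constant $K$ such that the following hold for all $A>0$ and $\tau\ge1$.*

(a) *Suppose $|H(s,t)|\le Ae^{\tau(|s|+|t|)}$ on $\mathbb C^2$, and $D_G'''$ has at least $K\tau^2$ zeros in $[-\tau,\tau]$. Then $|H(s,0)|\le Ae^{-\tau^2}$ for complex $|s|\le\tau$.*

(b) *Suppose $|B(t)|\le Ae^{\tau|t|}$ on $\mathbb C$, and $D_F'''$ has at least $K\tau^2$ zeros in $[-\tau,\tau]$. Then $|B(t)|\le Ae^{-\tau^2}$ for complex $|t|\le\tau$.*

PROOF. (a) Take $A=1$. We begin with a form of Pólya's representation of functions of exponential type [Boas (1954)]. Write $H=\sum c_{jl}(is)^j(it)^l/(j!\,l!)$. Cauchy's inequality gives $|c_{jl}|\le(e\tau)^{j+l}$. Put $\rho=2e\tau$, and let $\nu$ have density $\sum c_{jl}a^{-j}b^{-l}$ with respect to the uniform distribution on the torus $|a|=|b|=\rho$. Then $\nu$ has total variation at most 4, and $H(s,t)=\int e^{i(sa+tb)}\,d\nu$.

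Let $W(y)=\int w(t)e^{ity}\,dt$, $V(y)=\int_0^yW$ and $v=V(+\infty)=\pi w(0)$. Then

$$D_G(x)=\int\!\!\int_0^1W\{b+u(a-x)\}\,du\,d\nu=\int\frac{V(b)+V(x-a-b)}{x-a}\,d\nu. \tag{4.5}$$

We compare this with the functions

$$\Phi_\pm(x)=\int\frac{V(b)\pm v}{x-a}\,d\nu,$$

which are analytic for $|x|>\rho$ and at infinity.

Put $R=K_1\rho$, where $K_1\ge20$ will be chosen below. The constants $C$ in this proof are absolute and do not depend on $K_1$. Since $W(y)=e^{-y^2/2}$, (4.5) gives $|D_G(x)|\le4\exp\{(|x|+2\rho)^2/2\}$. Hence $|D_G'''|\le e^{CR^2}$ for $|x|\le10R$. If $K$ is large enough in terms of $K_1$, then (4.3) gives $|D_G'''|\le e^{-R^2}$ on $[-2R,2R]$.

For $\pm x\in[R,2R]$, the point $y=x-a-b$ has $\pm\Re y\ge0.9R$ and $|\Im y|\le0.1R$. There $V(y)\mp v$ and its first three derivatives are at most $Ce^{-R^2/4}$ in modulus. Consequently

$$|\Phi_\pm'''(x)|\le Ce^{-R^2/4}\quad\text{for }\pm x\in[R,2R],\qquad |\Phi_\pm'''(x)|\le Ce^{\rho^2}\quad\text{for }|x|\ge R/2 .$$

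We now use the two-constants theorem [Ransford (1995)]. It states that if an analytic function is bounded by $M$ in a domain, and by $M_0\le M$ on a part of the boundary having harmonic measure at least $\omega$ at $x$, then its modulus at $x$ is at most $M_0^\omega M^{1-\omega}$. Take the domain to be $\{|x|>R/2\}\cup\{\infty\}$ with the segment $\pm[R,2R]$ removed. By scaling, the harmonic measure of the segment is at least an absolute $\omega>0$ on the circle $|x|=R$. Therefore $|\Phi_\pm'''|\le C\exp(\rho^2-\omega R^2/4)$ on that circle.

Observe that $\Phi_+'''-\Phi_-'''=-12v\int(x-a)^{-4}\,d\nu$. Let $P'''(x)=e^{isx}$, with $P(0)=P'(0)=P''(0)=0$. Cauchy's formula gives

$$\frac1{2\pi i}\oint_{|x|=R}P\,(\Phi_+'''-\Phi_-''')\,dx=-2vH(s,0),$$

whence

$$|H(s,0)|\le CR^4e^{|s|R}\max_{|x|=R}\bigl(|\Phi_+'''|+|\Phi_-'''|\bigr). \tag{4.6}$$

For $|s|\le\tau$ the right-hand side is at most $CR^4\exp(\tau R+\rho^2-\omega R^2/4)$. This is below $e^{-\tau^2}$ if $K_1$ is a sufficiently large absolute constant.

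(b) In the same way, $D_F(x)=\int W(b-x)\,d\nu(b)$ for a measure $\nu$ on $|b|=\rho$, and $|D_F'''|\le e^{-R^2}$ on $[-2R,2R]$. For real $|x|\ge R$ we have directly that $|D_F'''(x)|\le Ce^{-x^2/4}$. Hence $|D_F'''(x)|\le Ce^{-(R^2+x^2)/8}$ on the whole line.

By Fourier inversion and analytic continuation,

$$2\pi(-it)^3w(t)B(t)=\int e^{itx}D_F'''(x)\,dx$$

for all complex $t$. On $|t|=\tau$ this gives $|B(t)|\le C\exp(3\tau^2-R^2/8)$, which is below $e^{-\tau^2}$ for large $K_1$. The maximum principle completes the proof. □

**4.2. *Proof of Theorem* 3.1.** In this section and the next, the assumption on $h$ is used only through (4.1) and the inequality $h\le\lambda^{-3}$. In particular, $h$ may be random.

The first step extends (4.1) to complex arguments. It is here that $\lambda$ arises.

**LEMMA 4.4.** *With high probability, for all $s\in\mathbb C^2$ and $z\in\mathbb C$,*

$$|\eta(s)|+|\Delta(s)|\le n^{-1/2}\exp\{C\lambda^{1/2}(1+|s|)\}, \tag{4.7}$$

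$$|\delta_F(z)|+|\delta_G(z)|\le n^{-1/2}\exp\{C\lambda^{1/2}(1+|z|)\}. \tag{4.8}$$

PROOF. Let $k$ be $\eta$ or $\Delta$. By (4.1), with high probability $\|k\|\le\epsilon$, where $\epsilon=\lambda n^{-1/2}$. Put $m=\lceil2\lambda\rceil$, so that $m!=n^{2+o(1)}$. Expand

$$k(tu,t\bar u)=\sum_{j\ge0}P_j(u)\,t^j/j!,$$

where $P_j$ is a polynomial of degree at most $j$. Let $k_m$ be the sum of the terms with $j<m$. For real $t$ and $0\le u\le1$, we have $|k-k_m|\le2(2L|t|)^m/m!$. Since $\int t^{2m}w\le2^mm!$, for large $n$

$$\|k-k_m\|\le C^m(m!)^{-1/2}\le n^{-1/2}. \tag{4.9}$$

Thus $\|k_m\|\le2\epsilon$.

For a polynomial $Q$ of degree at most $m$, the Hermite expansion gives $\|Q'\|_{L_2(w)}\le m^{1/2}\|Q\|_{L_2(w)}$. Also, $|Q(0)|\le C(\|Q\|_{L_2(w)}+\|Q'\|_{L_2(w)})$. Apply these inequalities for each $u$ and integrate. For $j<m$ we obtain $\|P_j\|_{L_2[0,1]}\le C\epsilon m^{(j+1)/2}$.

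The coefficients of the $j$th normalized Legendre polynomial on $[0,1]$ have absolute sum at most $C^{j+1}$. Those of $P_j$ therefore have absolute sum at most $C^{j+1}\epsilon m^{(j+1)/2}$. The homogeneous part of $k$ of degree $j$ is $(s_1+s_2)^jP_j\{s_1/(s_1+s_2)\}/j!$, so on $\mathbb C^2$ it is bounded by

$$C^{j+1}\epsilon\,m^{(j+1)/2}|s|^j/j! .$$

For $j\ge m$ the same bound follows from the trivial one, $2(2L|s|)^j/j!$, because then $\epsilon m^{j/2}\ge1$. Summing over $j$ proves (4.7).

To derive (4.8), write $M(k,R)$ for the maximum modulus of an entire function $k$ on the ball of radius $R$. Suppose $k$ and $k_1$ are entire on $\mathbb C$, with $k_1(0)=1$ and $|k_1(z)|\le e^{2L|z|}$. Then

$$M(k,R)\le e^{CR}M(kk_1,5R/4)\qquad\text{for all }R>0. \tag{4.10}$$

Indeed, $\log|k|$ is bounded by the Poisson integral of $\log|kk_1|+\log^-|k_1|$ over the circle of radius $5R/4$. For $|z|\le R$ the Poisson kernel is at most 9. By Jensen's formula the mean of $\log^-|k_1|$ on the circle is at most that of $\log^+|k_1|$, which is at most $5LR/2$.

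The product formula of Hall and Yao rests on the identity

$$\psi(z)\chi(z/2,z/2)=\psi(z/2)^2\chi(z,0). \tag{4.11}$$

Subtracting it from its counterpart for the estimators gives

$$\begin{aligned}\delta_G(z)\chi(z/2,z/2)={}&\tilde\psi(z/2)^2\eta(z,0)-\tilde\psi(z)\eta(z/2,z/2)\\&+\chi(z,0)\{\tilde\psi(z/2)+\psi(z/2)\}\delta_G(z/2).\end{aligned}$$

Hence, by (4.10),

$$M(\delta_G,R)\le2e^{CR}\{M(\eta,5R/4)+M(\delta_G,5R/8)\}.$$

All the means are zero, so $\eta$ and $\delta_G$ vanish to second order at the origin. By Schwarz's lemma, multiplying the radius by $5/8$ multiplies their maxima by at most $25/64$. Since $2\times25/64<1$, iteration yields

$$M(\delta_G,R)\le Ce^{CR}M(\eta,5R/4).$$

With (4.7), this gives the bound for $\delta_G$. That for $\delta_F$ follows from (4.10) and the identity $\delta_F(z)\psi(z)=\eta(z,0)-\tilde\phi(z)\delta_G(z)$. □

We can now prove the upper bounds. Esseen's inequality [Feller (1971), Section XVI.3] states that for $T>0$,

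$$\sup|\widetilde G-G|\le\frac1\pi\int_{-T}^T\Bigl|\frac{\delta_G(t)}t\Bigr|\,dt+\frac{24\sup g}{\pi T}. \tag{4.12}$$

Take $l=\lfloor\lambda/4\rfloor$ and $T=l/(2eL)$, so that $T^l\le n^{1/4}$. By (4.8) and Cauchy's inequality, every Taylor coefficient of $\delta_G$ is at most $n^{-1/2}\exp(C\lambda^{1/2})$ in modulus. For real $t$, the remainder after the terms of degree less than $l$ is at most $2(L|t|)^l/l!$. The integral in (4.12) is therefore at most $n^{-1/4+o(1)}+C2^{-l}$.

The same argument applies to $F$. Using (4.2), we conclude that with high probability

$$\sup|\widetilde F-F|+\sup|\widetilde G-G|\le C/\lambda,\qquad \min(K_F,K_G)\ge c\lambda. \tag{4.13}$$

The next step is asymptotic linearity. Define

$$S(P,Q)(s)=P(s_1+s_2)\psi(s_1)\psi(s_2)+\phi(s_1+s_2)\{Q(s_1)\psi(s_2)+\psi(s_1)Q(s_2)\}.$$

Let $\mathcal T$ be the closure in $\mathcal H$ of the set of $S(P,Q)$ for which $P$ and $Q$ are real linear combinations of the powers $(iz)^j$, $j\ge3$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

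**LEMMA 4.5.** *For each $k\in\mathcal H$, $\ n^{1/2}\langle\eta,k\rangle=\langle Z_n,\Pi k\rangle+o_p(1)$.*

PROOF. Let $\pi_1$ and $\pi_2$ be the distributions of $t$ and $tu$ under $w(t)\,dt\,du$. Then

$$\|S(P,Q)\|\le\|P\|_{L_2(\pi_1)}+2\|Q\|_{L_2(\pi_2)}.$$

The measures $z^6\,d\pi_j(z)$ have exponential moments, so polynomials are dense in their $L_2$ spaces. Since $\pi_j$ has no atom at 0, polynomials divisible by $z^3$ are dense in $L_2(\pi_j)$. By symmetry of $\pi_j$, a function satisfying $Q(-z)=\overline{Q(z)}$ can be approximated by polynomials with that property. Therefore $S(\delta_F,\delta_G)\in\mathcal T$.

The difference $\eta-S(\delta_F,\delta_G)$ consists of terms of second and third degree in $\delta_F$ and $\delta_G$. By (4.8), with high probability its norm is at most $n^{-1}e^{C\lambda}=o(n^{-1/2})$. Hence $n^{1/2}\langle\eta,k-\Pi k\rangle=o_p(1)$. Since $n^{1/2}\eta=Z_n+n^{1/2}\Delta$, it remains to show that $n^{1/2}\langle\Delta,\Pi k\rangle=o_p(1)$.

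By the Cauchy–Schwarz inequality, $|D_F(x)|+|D_G(x)|\le Cn^{1/2}\|\Delta\|e^{|x|^2}$ for complex $x$. Also $n^{1/2}\|\Delta\|=O_p(1)$. Lemma 4.1, (4.13) and (4.3) with $R=L$ now show that $D_F^{(j)}(0)$ and $D_G^{(j)}(0)$ are $o_p(1)$ for each $j\ge3$.

The numbers $D_F^{(j)}(0)$ and $2D_G^{(j)}(0)$ are the inner products of $n^{1/2}\Delta$ with $S((iz)^j,0)$ and $S(0,(iz)^j)$, except that $\tilde\phi$ and $\tilde\psi$ replace $\phi$ and $\psi$. By (4.8) the replacement changes these two functions by $o_p(1)$ in norm. They span a dense subspace of $\mathcal T$ as $j$ varies, and so the lemma follows. □

Finally we bound $K_G$ from above. Let $k_0\in\mathcal H$ represent the bounded functional $k\mapsto2\Re\iint\Theta k/\chi$. Expanding the logarithms in (4.4) and using (4.7), we obtain $\Lambda(\eta)=\langle\eta,k_0\rangle+o_p(n^{-1/2})$. By Lemma 4.5,

$$n^{1/2}\Lambda(\Delta)=\langle Z_n,\Pi k_0\rangle-\Lambda(Z_n)+o_p(1). \tag{4.14}$$

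By Lemma 4.2 this has a nondegenerate normal limit.

On the other hand, by (4.7), with high probability the function $H$ at (2.4) satisfies the growth condition of Lemma 4.3(a) with $\tau=C\lambda^{1/2}$ and $A=e^\tau$. Suppose in addition that $K_G\ge K\tau^2+3$. Since $|\tilde\psi|\ge\frac12$ on $[0,s_0]$, Lemmas 4.1 and 4.3 give

$$n^{1/2}|\Delta(s,-s)|\le2e^{\tau-\tau^2},\qquad 0\le s\le s_0 .$$

Thus $n^{1/2}|\Lambda(\Delta)|\le Ce^{\tau-\tau^2}$. The right-hand side tends to 0, so by (4.14) the probability of this inequality tends to 0.

Hence $K_G\le C\lambda$ with high probability. Together with (4.2) and (4.13), this proves the theorem.

**4.3. *Proof of Theorem* 3.2.** (a) Put $T=C_1\lambda$, with $C_1$ to be chosen. If $K_F<KT^2+3$, then (4.2) gives $\sup|\widetilde F-F|\ge c\lambda^{-2}$, which suffices because $\alpha\ge1$.

Otherwise, apply Lemma 4.3(b) with $\tau=T$ and $A=\exp(C\lambda^{1/2})$, as (4.7) permits. We get $|B|\le1$ on $[0,T]$. Hoeffding's inequality for $\widehat\chi_0$ on a grid of mesh $n^{-1}$, with $\bar U=O_p(n^{-1/2})$, shows that with high probability $|\widehat\chi-\chi|\le n^{-1/3}$ for all real $s$ with $|s|\le T$. By (2.4) and the Cauchy–Schwarz inequality,

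$$|\tilde\phi(t)|\widetilde N(t)\le|\phi(t)|\{N(t)\widetilde N(t)\}^{1/2}+2n^{-1/3},\qquad0\le t\le T. \tag{4.15}$$

We show that, because $\widetilde G$ has few cells, $\widetilde N$ is somewhere much larger than $N$. Given the data, let $\varepsilon'$ and $\varepsilon''$ be independent with distribution $\widetilde G$. They lie in the same cell with probability at least $1/K_G$, and $Th\to0$. With $\operatorname{sinc}y=y^{-1}\sin y$, Fejér's formula gives

$$\int_0^{T/2}|\tilde\psi|^2\ge\frac T4\,E\operatorname{sinc}^2\{T(\varepsilon'-\varepsilon'')/4\}\ge\frac T{8K_G}.$$

Changing variables to $s=(tu,t\bar u)$, we obtain

$$\int_0^Tt\widetilde N(t)\,dt\ge\Bigl(\frac T{8K_G}\Bigr)^2,\qquad \int_0^\infty tN(t)\,dt=\Bigl(\int_0^\infty|\psi|^2\Bigr)^2<\infty .$$

By Theorem 3.1 we can choose $C_1$ so that $\int_0^Tt(\widetilde N-4N)\,dt\ge1$ with high probability. There is then a $t\in(0,T]$ with $\widetilde N(t)\ge4N(t)+T^{-2}$. At that point (4.15) gives $|\tilde\phi(t)|\le\frac12|\phi(t)|+2T^2n^{-1/3}$, and so $|\delta_F(t)|\ge cT^{-\alpha}$. Integration by parts shows that for real $t$,

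$$|\delta_F(t)|\le2L|t|\sup|\widetilde F-F|. \tag{4.16}$$

Part (a) follows.

(b) When $G$ is known, the proofs of (4.1), of Lemma 4.4, and of the statements about $\widetilde F$ in Lemma 4.1 and (4.13) apply with $\tilde\psi=\psi$. In both cases it therefore suffices to prove that $K_F\le C\lambda$ with high probability.

Fix a zero $z$ of $N$, chosen in the first case to be a zero of $\phi$ as well. Then

$$B(z)=n^{1/2}\tilde\phi(z)\widetilde N(z)-n^{1/2}e^{-iz\bar U}\int_0^1\tilde\psi(-zu)\tilde\psi(-z\bar u)\widehat\chi_0(zu,z\bar u)\,du .$$

The first term is zero when $G$ is known. In the other case it is $o_p(1)$, since by (4.8) both $\tilde\phi(z)$ and $\widetilde N(z)$ are at most $n^{-1/2+o(1)}$ in modulus.

In both cases the integral vanishes when $\chi$ replaces $\widehat\chi_0$. Moreover, $\int_0^1|\widehat\chi_0-\chi|(zu,z\bar u)\,du=O_p(n^{-1/2})$. Consequently

$$B(z)=-\frac{n^{-1/2}}{r(r-1)}\sum_{j=1}^n\sum_{p\ne q}\sigma_z(U_{jp},U_{jq})+o_p(1),$$

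where the summands have zero mean and

$$\sigma_z(x_1,x_2)=\int_0^1\psi(-zu)\psi(-z\bar u)e^{iz(ux_1+\bar ux_2)}\,du .$$

Suppose the inner sum vanished almost surely. By analyticity it would vanish identically. Evaluating it at $(y,0,\ldots,0)$, first with $y=0$, would give $\sigma_z(y,0)=0$ for all $y$. Since $z\ne0$, all moments of $\psi(-zu)\psi(-z\bar u)$ on $[0,1]$ would then be zero. That is impossible for a nonzero entire function of $u$. Thus $B(z)$ has a Gaussian limit with no atom at 0.

Take $\tau=C\lambda^{1/2}$. If (4.7) holds and $K_F\ge K\tau^2+3$, then Lemmas 4.1 and 4.3(b) give $|B(z)|\le e^{\tau-\tau^2}$. The probability of this tends to 0, proving (b).

**4.4. *Proof of Theorem* 3.3.** Put $h_n=\lambda^{-2d-5}$. The characteristic function of a histogram vanishes at $2\pi/h$. If $h>h_n$, it follows from (3.2) and (4.16) that $\sup|\widetilde F-F|\ge ch_n^{\alpha+1}$. Likewise $\sup|\widetilde G-G|\ge ch_n^{\beta+1}$.

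By redefining $h$ to be 0 on that event, we may now assume that $h\le h_n$. It suffices to verify (4.1), since the proofs of Theorems 3.1 and 3.2(a) then apply. We do so by constructing, for every $0<h\le h_n$, histograms that match the first $m=\lceil2\lambda\rceil$ moments of $F$ and $G$.

Let $\mathcal P$ be the space of real polynomials of degree at most $m$, with the $L_2(F)$ norm. Let $|P|_\infty$ be the maximum of $|P|$ on the support of $F$. Markov's inequality states that $|P'|_\infty\le Cm^2|P|_\infty$ for $P\in\mathcal P$. Thus $|P|\ge\frac12|P|_\infty$ on a subinterval of length $cm^{-2}$, and (3.4) gives

$$|P|_\infty\le Cm^{d+1}\|P\|_{L_2(F)} .$$

Let $\bar P$ be the binwise average of $P$. Since $hm^2\le1$, Taylor expansion and repeated use of Markov's inequality give $|\bar P-P|_\infty\le Chm^2|P|_\infty$.

Define an operator $\mathcal A$ on $\mathcal P$ by

$$\int P\,\mathcal AQ\,dF=\int\bar PQ\,dF\qquad\text{for all }P,Q\in\mathcal P .$$

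It is within $Chm^{d+3}$ of the identity in norm. For large $n$ it is therefore invertible, and $Q=\mathcal A^{-1}1$ satisfies $|Q-1|_\infty\le Chm^{2d+4}\le1$. Let $F_1$ be the histogram that gives each bin its mass under $Q\,dF$. Then

$$\int P\,dF_1=\int\bar PQ\,dF=\int P\,dF\qquad\text{for all }P\in\mathcal P .$$

Construct $G_1$ in the same way. With high probability the pair is feasible for all $h\le h_n$ simultaneously. The function $\chi_1-\chi$ has no Taylor terms of degree less than $m$, so the argument for (4.9) gives $\|\chi_1-\chi\|\le n^{-1/2}$. This establishes (4.1).

**4.5. *Proof of Theorem* 3.4.** We first verify (4.1). Define $x_n$ by $P(\xi>x_n)=n^{-3/4}$, and choose $c$ with $P(\varepsilon>c)>0$. With high probability some group has $\xi_j>x_n$ and $\varepsilon_{j1}>c$, and so $\max Y_{jp}>x_n+c/2$. The same reasoning applies to the lower tail of $F$ and to both tails of $G$.

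Condition each distribution to lie between these quantiles. Recenter it, which requires a shift of $O(n^{-3/4}\log n)$, and round it as in Section 4.1. The resulting pair is feasible with high probability, and has $\|\chi_1-\chi\|=o(n^{-1/2})$.

Next we adapt the proof of Lemma 4.3(a). Let $\rho=C\log n$, with $C$ large. With high probability $I\subset[-\rho/5,\rho/5]$. Then $n^{-1/2}H$ is the Fourier transform of a signed measure $\nu$ on the real square $[-\rho,\rho]^2$, with total variation at most 2. Formulas (4.5) and (4.6) hold with this $\nu$, for $n^{-1/2}D_G$ and $n^{-1/2}H$.

The assumption on $w$ makes $W$ entire, with $|W(y)|\le C\exp(C|y|^{\kappa'})$. Shifting the contour of integration shows that $W$, $W'$ and $W''$ are $O(e^{-c|y|})$ on the real line.

Put $R=K_1\rho$ with $K_1\ge20$, and suppose $K_G\ge K_2R^{\kappa'}$. If $K_2$ is large, Lemma 4.1 and (4.3) give $n^{-1/2}|D_G'''|\le e^{-R}$ on $[-2R,2R]$. Hence $|\Phi_\pm'''|\le Ce^{-cR}$ on $\pm[R,2R]$, while $|\Phi_\pm'''|\le C$ for $|x|\ge R/2$. The two-constants theorem and (4.6) yield

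$$|\tilde\psi(s)\Delta(s,-s)|\le CR^4e^{(|s|-c_1)R},$$

where $c_1>0$ does not depend on $K_1$. Take $s_0\le c_1/2$ in the definition of $\Lambda$, and take $K_1$ large. Then $|\Delta(s,-s)|\le n^{-1}$ on $[0,s_0]$.

Since $\int_0^{s_0}Z_n(s,-s)^2\,ds=O_p(1)$, the left-hand side of (4.4) now equals $n^{-1/2}\{\Lambda(Z_n)+o_p(1)\}$. The right-hand side is at most $C\|\eta\|$ in modulus. In view of (4.1), there is a constant $C_2$ such that, outside an event whose probability tends to 0,

$$K_G\ge K_2R^{\kappa'}\quad\text{implies}\quad|\Lambda(Z_n)|\le C_2(\|Z_n\|+1). \tag{4.17}$$

We claim that $P\{|\Gamma|>C_2(\|Z\|+1)\}>0$. The support of the centered Gaussian pair $(\Gamma,Z)$ is a closed linear subspace. If the claim failed, scaling would give $|y|\le C_2\|k\|$ for every $(y,k)$ in that subspace. By the Riesz representation theorem we would then have $\Gamma=\langle Z,k_1\rangle$ almost surely for some $k_1\in\mathcal H$, contrary to Lemma 4.2.

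The event in the claim is open. Weak convergence and (4.17) therefore give $\liminf P(K_G<K_2R^{\kappa'})>0$. The theorem follows from (4.2).

**4.6. *Proof of Theorem* 3.5.** By (4.1), $\|\eta\|=O_p(n^{-1/2})$. Put $T=n^{1/(8\gamma+\kappa+17)}$, and let $\epsilon$ be the maximum of $|\eta|$ on the triangle $\{s_1,s_2\ge0,\ |s|\le T\}$.

The function $\eta$ has a bounded Lipschitz constant. Hence $|\eta|\ge\epsilon/2$ on a square of side $c\epsilon$ contained in $\{s_1,s_2\ge0,\ |s|\le T+1\}$. There the measure defining $\mathcal H$ has density at least $cT^{-\kappa-1}$. It follows that $\epsilon^4=O_p(T^{\kappa+1}/n)$, that is, $\epsilon^{1/2}=O_p(T^{-\gamma-2})$.

On the triangle, $|\chi|\ge cT^{-\gamma}$ and $|\eta(s)|\le\min(\epsilon,C|s|^2)$. In particular, with high probability $|\eta/\chi|\le\frac12$ there. Iterating (4.11), and using the fact that the means are zero, we obtain for $0\le t\le T$

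$$\frac{\tilde\psi(t)}{\psi(t)}=\prod_{j\ge0}\Bigl\{\frac{1+(\eta/\chi)(2^{-j}t,\,0)}{1+(\eta/\chi)(2^{-j-1}t,\,2^{-j-1}t)}\Bigr\}^{2^j}.$$

The logarithm of the product is bounded in modulus by

$$CT^\gamma\sum_{j\ge0}2^j\min(\epsilon,4^{-j}t^2)\le CT^\gamma\epsilon^{1/2}t .$$

Therefore $\sup_{|t|\le T}|\delta_G(t)/t|=O_p(T^{-2})$. The same bound holds for $\delta_F$, because $\tilde\phi(t)/\phi(t)=\{1+(\eta/\chi)(t,0)\}\,\psi(t)/\tilde\psi(t)$. By (4.12), both uniform errors are $O_p(T^{-1})$, as required.
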